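\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem*{theorem}{Main Result}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{How Many Phases Can a Random Neural Network Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Integrating out the Gaussian weights of a random network of width $N$ leaves a one-dimensional lattice model, with the input as a boundary condition. Schoenholz, Pennington and Sohl-Dickstein analyzed this model for a single input and found one saddle point for linear networks and one for rectified linear networks. We determine how much more can be achieved with arbitrary activations that obey a fixed linear growth bound. We count \emph{phases}: input norms that can still be told apart at depth $L$, without knowledge of the weights, while the pre-activation variance stays in a fixed window. Assume $\log L\le N^{o(1)}$. If all layers share one activation, which may be tuned to $N$, and $L\ge N^4$, then the largest possible number of phases is $(\kappa+o(1))\log N$. The constant $\kappa$ is an explicit ratio of elliptic integrals. If the activation may change from layer to layer, the largest possible number is $N^{o(1)}\max\{\sqrt{N/L},N^{1/3}\}$. The critical linear network is optimal, up to logarithms, until depth $N^{1/3}$. At greater depths, two fixed activations used in a periodic order sustain $N^{1/3-\varepsilon}$ phases, although either one alone has a bounded number once $L\ge N^4$.
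\end{abstract}

\section{Introduction}

The study of random networks has become a standard guide to initialization and to the design of activation functions. Much of it asks how long a signal survives as it passes through the layers. The usual procedure is to fix an activation and compute a depth scale. Such a calculation does not say what the best activation would achieve.

At infinite width, \citet{poole2016} and \citet{deepinfo} described signal propagation by deterministic recursions. \citet{source} went beyond this by mapping a network of finite width exactly onto a lattice model. For linear and rectified linear activations they expanded around a uniform saddle point and obtained Gaussian field theories. In the linear case they identified a depth scale that diverges at criticality. Later work established the ratio of depth to width as the parameter that controls finite-width fluctuations \citep{hanin2018,roberts2022}, and showed that activations tuned to the width lead to diffusion limits \citep{li2022}. For recent work on the propagation of pairs of inputs see \citet{combette2026} and \citet{caesar2026}.

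The closest work to ours is that of \citet{wolinski2025}. They constructed oscillating activations whose infinite-width variance map has infinitely many stable fixed points, and observed that this map approaches the identity as the oscillation gets faster. At finite width, fixed points that attract too weakly are erased by noise. In other settings, \citet{maass1998} showed that noise reduces bounded analog systems to finite memory, and \citet{niesen2007} studied long cascades of noisy channels with relays that may process finite blocks arbitrarily. A layer of a neural network is a much more restricted relay, because its nonlinearity acts on one neuron at a time.

In this paper we optimize the single-input lattice model over all activations that obey a fixed linear growth bound. We count the boundary conditions that remain distinguishable at the far end of the lattice, subject to the signal neither exploding nor vanishing. One layer can resolve about $\sqrt N$ of them. For depths between $N^4$ and $\exp(N^{o(1)})$, we show that the best network with identical layers retains $(\kappa+o(1))\log N$, and we compute $\kappa$. In the same range, the best network with non-identical layers retains $N^{1/3+o(1)}$. In each case we prove both a bound for all activations and a matching construction. To our knowledge neither law was known, even in order of magnitude.

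\section{Background}

Phases of a lattice model can be counted through boundary conditions. If the first spin of a cold Ising chain is fixed, the last spin reveals it, provided the chain is shorter than its correlation length. At such lengths the chain has two phases. For longer chains domain walls appear and the distinction is lost. In one dimension the number of phases is thus a function of length and temperature. In a random network the depth is the length and $1/N$ is the temperature.

We will need one classical fact of approximation theory, due to Zolotarev. Let $I=[q_-,q_+]$ with $0<q_-<q_+$. Put $k=q_-/q_+$ and
\begin{equation}\label{eq:kappa}
\kappa=\frac{\mathbf K(\sqrt{1-k^2})}{2\pi\,\mathbf K(k)},\qquad
\mathbf K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}.
\end{equation}
For every $n\ge1$ there are $a_1,\dots,a_n\in I$ such that
\begin{equation}\label{eq:zolotarev}
B_n(x)=\prod_{i=1}^n\frac{x-a_i}{x+a_i}
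\quad\text{satisfies}\quad
e^{-n/(2\kappa)}\le E_n:=\max_I|B_n|\le 2e^{-n/(2\kappa)},
\end{equation}
and $B_n$ takes the values $\pm E_n$ alternately at $n+1$ points of $I$. See \citet[\S\S50--51]{akhiezer1990}, and \citet[eq.~(3.1) and Corollary~3.2]{beckermann2017}, whose Zolotarev number $Z_n$ is $E_n^2$. One has $\kappa\le\pi^{-2}\log(4q_+/q_-)$, with asymptotic equality for wide windows.

\section{Counting Phases}

Take a fully-connected network of width $N$ with pre-activations $z^{l+1}=W^{l+1}\phi_l(z^l)+b^{l+1}$. The entries of $W^{l+1}$ and $b^{l+1}$ are independent centered Gaussians with variances $\sigma_{w,l}^2/N$ and $\sigma_{b,l}^2\ge0$. A layer enters the lattice model of \citet{source} only through the function
\[
\psi_l=\sigma_{w,l}^2\,\phi_l^2+\sigma_{b,l}^2 .
\]
For a single input and no loss term, that model is the Markov chain
\begin{equation}\label{eq:chain}
z^l\mid q^l\sim\mathcal N(0,q^l\,\mathrm{Id}_N),\qquad
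q^{l+1}=\frac1N\sum_{\alpha=1}^N\psi_l(z^l_\alpha).
\end{equation}
The norm of the input sets the boundary value $q^0$.

Fix $A\ge2$ and a window $I=[q_-,q_+]\subset(0,\infty)$. We call $\psi$ \emph{admissible} if it is measurable and $0\le\psi(z)\le A(1+z^2)$. No smoothness or monotonicity is assumed, and $\psi$ may depend on $N$ and $L$. We say that a network \emph{has $m$ phases at depth $L$} if there are $x_1,\dots,x_m\in I$ and disjoint Borel sets $D_1,\dots,D_m\subset\R^N$ with
\begin{equation}\label{eq:phases}
\Prob\left(q^1,\dots,q^L\in I\ \text{ and }\ z^L\in D_j\ \middle|\ q^0=x_j\right)\ge\frac34
\qquad\text{for every }j.
\end{equation}
The window expresses the requirement that the signal neither explode nor vanish. The sets $D_j$ do not depend on the weights, which have been integrated out.

A network is \emph{uniform} if $\psi_l$ does not depend on $l$. When $\psi_l$ may follow any prescribed sequence we call the network \emph{modulated}. Let $m_{\rm unif}(N,L)$ and $m_{\rm mod}(N,L)$ be the largest numbers of phases among admissible networks of the two kinds. The following theorem is proved in the appendix.

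\begin{theorem}
Fix $I$ and $A$. Let $N\to\infty$, with $L\ge1$ and $\log L\le N^{o(1)}$.
\begin{enumerate}
\item[(a)] If $L\ge N^4$ then, with $\kappa$ as in eq.~\eqref{eq:kappa},
\[
m_{\rm unif}(N,L)=(\kappa+o(1))\log N .
\]
\item[(b)] For all such $L$,
\[
m_{\rm mod}(N,L)=N^{o(1)}\max\left\{\sqrt{N/L},\,N^{1/3}\right\}.
\]
The upper bound holds with $C\log^3N$ in place of $N^{o(1)}$. For each $\varepsilon>0$ there are two odd, increasing, real-analytic activations, independent of $N$, that give $N^{1/3-\varepsilon}$ phases when used in a periodic order depending on $N$.
\end{enumerate}
Neither upper bound needs the assumption $\log L\le N^{o(1)}$.
\end{theorem}

For comparison, suppose that a layer could round $|z^l|^2/N$ to a grid of spacing $C\sqrt{\log(2L)/N}$. A union bound shows that it would preserve $N^{1/2-o(1)}$ levels at all of these depths. The Main Result measures the cost of acting on each neuron separately.

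Both parts are governed by the variance map and its noise,
\[
F(x)=\E\,\psi(\sqrt x\,g),\qquad \tau^2(x)=\operatorname{Var}\psi(\sqrt x\,g),\qquad g\sim\mathcal N(0,1).
\]
We write $h(x)=F(x)-x$ for the drift. However rough $\psi$ is, $F$ is holomorphic in the right half-plane. Moreover, the Cram\'er--Rao inequality gives $\tau^2\ge2x^2F'^2$, so a layer cannot transmit a signal without adding noise.

\section{Uniform Stochastic Neural Networks}

A phase of a uniform network needs a well, that is, an interval with positive drift at its left end and negative drift at its right end. The noise has variance of order $1/N$, so the drift must be at least of that order to hold the signal. We are led to ask how often a function that is holomorphic in the half-plane, with fixed local bounds, can oscillate on $I$ with amplitude $1/N$. Zolotarev's function is extremal for this problem, and eq.~\eqref{eq:zolotarev} gives about $2\kappa\log N$ sign changes. Half of them are wells.

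This extremal function can be realized by a network. Let $f$ be the inverse Laplace transform of $B_n(1/p)(1+p)^{-3}$, and set
\begin{equation}\label{eq:optimal}
\psi(z)=z^2+|z|\,f(z^2/2).
\end{equation}
We show that $\psi$ is admissible and that its drift is a fixed positive function times $B_n$ (see appendix~\ref{app:uniform}). For a window with $q_+/q_-=100$ we have $\kappa\approx0.61$. Asymptotically, each further phase then costs a factor of about five in width.

For the upper bound it is not enough to count wells, because a chain might also store information in its position along a cycle. The Gaussian kernel prevents this. It forces $\sqrt x\,F(x)$ to be nondecreasing, and as a consequence the potential
\begin{equation}\label{eq:potential}
V(x)=-\int_{q_-}^x\log\frac{F(y)}{y}\,\frac{dy}{y}
\end{equation}
decreases under $F$. In particular every positive periodic point of an admissible variance map is a fixed point, in agreement with the uniform ansatz of \citet{source}. We use $V$ to prove the corresponding statement at finite width.

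\section{Modulated Stochastic Neural Networks}

A modulated network does not need a separate well for each phase. It can move the phases through a single well in turn, much as a dynamic memory refreshes its cells. We use two activations whose variance maps are
\begin{equation}\label{eq:conveyor}
F_\pm(x)=x\pm v(x)+v(x)v'(x),
\end{equation}
where $v$ is positive inside $I$ and vanishes to high order at its endpoints. Repeating $F_+$ or $F_-$ carries a row of levels from one end of the window to the other. The levels are tightly packed near the ends and widely separated in the middle. Alternating $F_+$ and $F_-$ holds the row nearly still and pulls the middle level back into position.

The exponent can be anticipated as follows. With $m$ levels, each waits about $m$ layers for its turn and accumulates noise of size $\sqrt{m/N}$. This must be smaller than the spacing, which is about $1/m$. Hence $m^3\lesssim N$.

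The harder statement is that no other scheme does better, including schemes that fold the window or use discontinuous activations. We surround each trajectory by a tube on which the dynamics is nearly affine. An affine map contracts noise and signal alike, so a surviving phase must use up a fixed amount of either space or nonlinearity. By analyticity, each layer offers only a polylogarithmic amount of nonlinearity. Comparing the two gives $N^{1/3}$ (see appendix~\ref{app:modulated}). This bookkeeping is a stochastic version of the distortion argument of \citet{denjoy1932}.

\section{Discussion}

We have found how far the single-input theory of \citet{source} can be pushed by changing the activation. Within the admissible class and a fixed window, the critical linear network has the optimal number of phases, up to logarithms, for $L\le N^{1/3}$. For $L\ge N^4$, tuning one activation to the width raises the count only from a constant to $\kappa\log N$. Giving up translation invariance raises it to a power of $N$. \citet{source} proposed sorting networks into universality classes. Our example shows that any such classification must take the order of the layers into account, since two activations with boundedly many phases each can have polynomially many together.

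Several questions remain. We have not determined $m_{\rm unif}$ for $N^{1/3}\ll L<N^4$, nor either count when $\log L$ is a power of $N$. Our results concern one input at a time and an observer who does not know the weights, and they make no claim about training. With several inputs the state of the chain is a covariance matrix, and it would be interesting to know whether angles can be refreshed in the same way as norms.

\section{Appendix}

\subsection{Proof of the Main Result}

Part (a) follows from Results~\ref{res:zolotarev} and~\ref{res:uniform}. In part (b), the upper bound is Result~\ref{res:modulated} and the lower bound $N^{1/3-\varepsilon}$ is Result~\ref{res:conveyor}. It remains to attain $\sqrt{N/L}$ for $L\le N^{1/3}$. Take $\psi(z)=z^2$. Then $\log q^l$ is a random walk whose steps have mean and variance $O(1/N)$. By Kolmogorov's inequality it stays within $C\sqrt{L/N}$ of its start for $L+1$ steps with probability at least $3/4$. Since $q^{L+1}$ is a function of $z^L$, this gives $c\sqrt{N/L}$ phases.

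Throughout, $\delta=N^{-1/2}$ and $N$ is large. Constants $c,C>0$ may depend on $I$, on $A$, and on parameters that have been declared fixed. They never depend on $N$, $L$ or the admissible functions. For a step of eq.~\eqref{eq:chain} from $q^l=x$ we write $q^{l+1}=F(x)+\zeta$, so that $\E\zeta=0$ and $\E\zeta^2=\tau^2(x)\delta^2$. We write $\langle\cdot\rangle_x$ for the average over $z\sim\mathcal N(0,x\,\mathrm{Id}_N)$. The following estimates are used in both parts.

\begin{result}\label{res:layer}
Let $\psi$ be admissible, and let $x,y$ lie in a fixed compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(i)] $F$ and $\tau^2$ extend holomorphically to the right half-plane. They are bounded on its compact subsets, uniformly in $\psi$.
\item[(ii)] $\sqrt x\,F(x)$ is nondecreasing, and $\tau^2(x)\ge2x^2F'(x)^2$.
\item[(iii)] $\E e^{\lambda\zeta}\le e^{C\lambda^2\delta^2}$ for $|\lambda|\le cN$. Hence $\E\zeta^4\le C\delta^4$, and $\Prob(|\zeta|>t)\le2e^{-cNt^2}$ for $0<t\le1$.
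\item[(iv)] If $f:\R^N\to[-1,1]$ is measurable then $|\partial_x^k\langle f\rangle_x|\le C\delta^{-k}$ for $k\le3$. If $|x-y|\le K\delta$ with $K$ fixed, then $\langle f\rangle_x^2\le C\langle f^2\rangle_y$.
\end{enumerate}
\end{result}
\begin{proof}
Part (i) and the first claim of (ii) follow from $F(x)=(2\pi x)^{-1/2}\int\psi(z)e^{-z^2/2x}dz$ and the same formula for $\psi^2$. Differentiating gives $F'(x)=\operatorname{Cov}(\psi(z),z^2)/(2x^2)$ with $z\sim\mathcal N(0,x)$, and Cauchy--Schwarz completes (ii). Part (iii) holds because $\zeta$ is an average of $N$ independent, centered, uniformly subexponential variables.

For (iv), the first $x$-derivative of the log-density is $(|z|^2-Nx)/(2x^2)$, which is $O(\sqrt N)$ in every $L^p$ with $p<\infty$. The second and third derivatives are $O(N)$ in these spaces. So the $k$th derivative of the density has $L^1$ norm $O(N^{k/2})$. Finally, the likelihood ratio of $x$ against $y$ has second moment $(1-(x/y-1)^2)^{-N/2}\le C$ under $y$. Cauchy--Schwarz gives the last claim.
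\end{proof}

\subsection{Theoretical Results on Uniform Networks}\label{app:uniform}

We start with the construction.

\begin{result}\label{res:zolotarev}
Fix $0<\varepsilon<1$ and let $n=\lfloor2(1-\varepsilon)\kappa\log N\rfloor$. The function in eq.~\eqref{eq:optimal} is admissible, and its uniform network has $\lfloor n/2\rfloor$ phases at every depth $L\le\exp(N^{\varepsilon/2})$.
\end{result}
\begin{proof}
The rational function $R(p)=B_n(1/p)(1+p)^{-3}$ has all its poles on the negative axis, and $|R(i\omega)|=(1+\omega^2)^{-3/2}$. Hence $f(t)=\frac1{2\pi}\int R(i\omega)e^{i\omega t}d\omega$ is real and continuously differentiable, vanishes for $t\le0$, and satisfies $|f|,|f'|\le1/\pi$. Thus $|f(t)|\le\min(1,t)/\pi$ for $t\ge0$, which gives $|\psi(z)-z^2|\le z^2/4$. Substituting $t=z^2/2$,
\[
h(x)=\sqrt{\frac2{\pi x}}\int_0^\infty f(t)e^{-t/x}dt=\sqrt{\frac2{\pi x}}\,(1+1/x)^{-3}B_n(x).
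\]
By eq.~\eqref{eq:zolotarev}, $N^{\varepsilon-1}\le E_n\le CN^{\varepsilon-1}$.

On a subinterval of $I$ of length $|I|/n$, the denominator of $B_n$ varies by a bounded factor and has logarithmic derivative $O(n)$. Markov's polynomial inequality, applied to the numerator, then gives $|B_n'|\le C_1n^3E_n$ on $I$. Put $w=1/(2C_1n^3)$. There are $\lfloor n/2\rfloor$ disjoint intervals $[y,y']\subset I$ with $B_n(y)=E_n$ and $B_n(y')=-E_n$. Each has length at least $4w$. Moreover $h\ge cE_n$ on $[y,y+w]$ and $h\le-cE_n$ on $[y'-w,y']$.

Start the chain at the midpoint of such an interval and run it for $L+1$ steps. Except with probability $2(L+1)e^{-cNw^2}$, every step taken from $I$ has size at most $w/4$. To exit on the right, the chain must then visit $[y'-w,y'-3w/4]$ and afterwards remain in $[y'-w,y']$ until it passes $y'$. While it remains there, $e^{\lambda q^l}$ is a supermartingale for $\lambda=c'NE_n$ with $c'$ small, by Result~\ref{res:layer}(iii). For each time of the visit, the passage therefore has probability at most $e^{-3\lambda w/4}$. The left end is symmetric. The total exit probability is at most $CL\exp(-cN^\varepsilon/\log^3N)=o(1)$. We take $D_j$ to be the set of $z^L$ for which $q^{L+1}$ lies in the $j$th interval.
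\end{proof}

We turn to the upper bound. Put $h_0=\delta^2/\log N$. Call a finite set $\mathcal Z\subset I$ a \emph{trap set} if it contains $q_-$ and $q_+$, and meets every interval $[x,y]\subset I$ with $h(x)>h_0$ and $h(y)<-h_0$. We first find a small trap set by comparison with a Blaschke product, a device familiar from the theory of $n$-widths \citep{fisher1980}.

\begin{result}\label{res:traps}
Every admissible $\psi$ has a trap set of size at most $(\kappa+o(1))\log N$, uniformly in $\psi$.
\end{result}
\begin{proof}
Fix a small $s>0$. The map $M(x)=(x-s)/(1-sx)$ sends the disc with diameter $[s,1/s]$ onto the right half-plane. Let $\tilde B_n$, $\tilde E_n$ and $\tilde\kappa$ be the Zolotarev data of the interval $M(I)$. By Result~\ref{res:layer}(i), $|h|\le C_s$ on the closed disc. Let $n$ be least with $2C_s\tilde E_n\le h_0$, so that $n=(2\tilde\kappa+o(1))\log N$.

On the boundary of the disc $|\tilde B_n\circ M|=1$. By Rouch\'e's theorem, $2C_s\tilde B_n\circ M-h$ has exactly $n$ zeros in the disc. At points of $I$ where $|h|>h_0$, this function has the sign of $-h$. So the points of $I$ at which it changes from negative to positive, together with $q_\pm$, form a trap set. Its size is at most $n/2+3$. Finally, $\tilde\kappa\to\kappa$ as $s\to0$.
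\end{proof}

If the network has any phase at all, eq.~\eqref{eq:phases} gives $F(x_1)\ge3q_-/4$ for some $x_1\in I$. We assume this for the rest of the subsection. By the growth bound, at least $q_-/2$ of this expectation comes from a fixed bounded range of $z$. On that range Gaussian densities of different variances are comparable. Therefore $F\ge c$ on any fixed compact subset of $(0,\infty)$.

Choose a fixed compact interval in $(0,\infty)$ that contains $I\cup F(I)$. Define $V$ on it by eq.~\eqref{eq:potential}, and extend $V$ to $\R$ so that it and its first three derivatives are bounded by $C$. Write $h'_-=\max(-h',0)$, and let $\E_x$ denote expectation given $q^0=x$.

\begin{result}\label{res:potential}
For $x\in I$,
\[
\E_xV(q^1)-V(x)\le-c\,h(x)^2+C\delta^2\left(|h(x)|+h'_-(x)+\delta\right).
\]
\end{result}
\begin{proof}
Let $\beta(s)=\log F(e^s)-s$. By Result~\ref{res:layer}(ii), $\beta'\ge-3/2$. With $s=\log x$, and for either sign of $\beta(s)$, it follows that
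\[
V(F(x))-V(x)=-\int_s^{s+\beta(s)}\beta(s')\,ds'\le-\beta(s)^2+\tfrac34\beta(s)^2\le-c\,h(x)^2 .
\]
Next,
\[
V''(x)=\frac{\log(1+h/x)}{x^2}+\frac{h-xh'}{x^2F}\le C(|h|+h'_-).
\]
The same upper bound holds for $V''(F(x))$, because $V'''$ is bounded. Taylor's formula gives $\E V(F(x)+\zeta)\le V(F(x))+\frac12V''(F(x))\tau^2\delta^2+C\delta^3$, and the claim follows.
\end{proof}

Let $\mathcal Z$ be a trap set, and let $d(x)$ be the distance from $x$ to $\mathcal Z$. The chain cannot avoid $\mathcal Z$ for long.

\begin{result}\label{res:hitting}
There is a constant $K$ with the following property. From any starting point in $I$, the expected time until the chain leaves $I$ or enters $S=\{x\in I:d(x)\le K\delta\}$ is at most $CN^{3/2}$.
\end{result}
\begin{proof}
We build a Lyapunov function. Let $K\ge1$ and $x\in I\setminus S$, and let $\Delta=h(x)+\zeta$ be the step from $x$. Until $K$ is chosen at the end, no constant depends on it.

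The interval $[x-\delta,x+\delta]$ lies in $I$ and misses $\mathcal Z$. So $h(x-\delta)\le h_0$ or $h(x+\delta)\ge-h_0$. In either case Taylor's formula gives
\begin{equation}\label{eq:slope}
\delta h'_-(x)\le|h(x)|+C\delta^2 .
\end{equation}
If $|h(x)|\le\delta/4$, this yields $F'(x)\ge1/2$, and then $\tau^2(x)\ge q_-^2/2$ by Result~\ref{res:layer}(ii). Thus $\E\Delta^2\ge c\delta^2$ in all cases. It follows that $\E\Delta^4\le C(\E\Delta^2)^2$, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:moves}
\E\min(\Delta^2,\delta^2)\ge c\delta^2 .
\end{equation}

Consider an open gap between consecutive points of $\mathcal Z$. Let $a$ be the infimum of its points with $h>h_0$, or its right endpoint if there are none. Within the gap, $h\le h_0$ to the left of $a$ and $h\ge-h_0$ to the right of $a$. If $a$ is interior then $|h(a)|\le h_0$. On this gap define
\[
\Psi(y)=\text{const}-|y-a|-(y-a)^2-\delta e^{-d(y)/\delta}.
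\]
Choose the constants so that $\Psi$ is continuous on $I$, and extend $\Psi$ continuously by constants outside $I$. Its Lipschitz constant and its oscillation are at most $C$.

Write $d=d(x)$, and let $s=\pm1$ point from a nearest point of $\mathcal Z$ towards $x$. Put
\[
\ell=-\operatorname{sgn}(x-a)(1+2|x-a|)+se^{-d/\delta}.
\]
Since $e^{-d/\delta}\le1/2$, the sign conditions on $h$ give $\ell h(x)\le-|h(x)|/2+Ch_0$. If $|\Delta|\le d$, then $x+\Delta$ lies in the closure of the same gap and $d(x+\Delta)\le d+s\Delta$. Using $e^{-t}-1+t\ge\frac13\min(t^2,1)$ in that case, and the Lipschitz bound otherwise, we obtain
\[
\Psi(x+\Delta)-\Psi(x)\le\ell\Delta-\tfrac13\left(1+\delta^{-1}e^{-d/\delta}\right)\min(\Delta^2,\delta^2)+C|\Delta|\,\ind\{|\Delta|>d\}.
\]
By Result~\ref{res:layer}(iii), $\E|\zeta|e^{4|\zeta|/\delta}\le C\delta$. Therefore
\[
\E|\Delta|\ind\{|\Delta|>d\}\le2|h|\ind\{|h|>d/2\}+2\E|\zeta|\ind\{|\zeta|>d/2\}\le\frac{4h^2}{K\delta}+C\delta e^{-2d/\delta}.
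\]
Together with eq.~\eqref{eq:moves} and $h_0=o(\delta^2)$, this gives
\[
\E_x\Psi(q^1)-\Psi(x)\le-\frac{|h|}2-c\delta^2-c\delta e^{-d/\delta}+\frac{Ch^2}{K\delta}+C\delta e^{-2d/\delta}.
\]
For $\gamma>0$, Result~\ref{res:potential} and eq.~\eqref{eq:slope} give
\[
\frac\gamma\delta\left(\E_xV(q^1)-V(x)\right)\le-\frac{c\gamma h^2}{\delta}+C\gamma(|h|+\delta^2).
\]
Choose $\gamma$ small and then $K$ large. The function $\Psi+\gamma V/\delta$ then has expected increment at most $-c\delta^2$ on $I\setminus S$. Its oscillation is at most $C/\delta$, so optional stopping bounds the expected time by $C\delta^{-3}$.
\end{proof}

From now on we freeze the chain when it leaves $I$, and write $P$ for the resulting transition operator. For a Borel set $D\subset\R^N$ let
\[
u_t(x)=\Prob(q^1,\dots,q^t\in I,\ z^t\in D\mid q^0=x)\quad\text{on }I,\qquad u_t=0\quad\text{off }I.
\]
Then $u_{t+1}=Pu_t$. The next result excludes information stored in cycles. It is a quantitative statement in the spirit of the zero--two law of \citet{ornstein1970}.

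\begin{result}\label{res:aperiodic}
If $L\ge N^4$ then $\sup|u_{L+1}-u_L|\le CL^{-1/2}\log L$.
\end{result}
\begin{proof}
Call $x\in I$ \emph{slow} if $|h(x)|\le K_1\delta$. By Result~\ref{res:potential} we can fix $K_1$ so that the expected increment of $V$ is at most $-\delta^2$ at the other points of $I$. At slow points it is at most $C\delta^2$. Let $T_k$ be the $k$th time at which the chain is slow or outside $I$. Optional stopping gives $\E T_n\le C(n+N)$ from every starting point. Take $n=\lceil L/\log^2L\rceil\ge N$. Applying Markov's inequality on successive blocks of time gives $\Prob(T_n\ge L)\le2^{-c\log^2L}\le1/L$.

Both $M_l=u_{L+1-l}(q^l)$ and $\Theta_l=(u_{L-l}-u_{L+1-l})(q^l)$ are martingales bounded by $1$. Suppose that $l<L$ and that $q^l=x$ is slow. Put $f(\cdot)=u_{L-1-l}(\cdot)-u_{L+1-l}(x)$, so that $\Theta_l=Pf(x)$ and $f(q^{l+2})=M_{l+2}-M_l$. With probability at least $1/2$, the next point $y=q^{l+1}$ is within $C\delta$ of $x$. If such a $y$ lies in $I$, Result~\ref{res:layer}(iv) gives $\Theta_l^2\le CP(f^2)(y)$. Hence
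\[
\Theta_l^2\le C\,\E\left[(M_{l+2}-M_l)^2\mid q^l\right]+2\,\Prob(q^{l+1}\notin I\mid q^l).
\]
Martingale increments are orthogonal, the chain leaves $I$ at most once, and $\Theta_l=0$ outside $I$. Summing over $l$, we get $\sum_k\E[\Theta_{T_k}^2;T_k<L]\le C$. For some $k\le n$ the summand is at most $C/n$. For this $k$,
\[
|\Theta_0|=|\E\,\Theta_{\min(T_k,L)}|\le\sqrt{C/n}+1/L . \qedhere
\]
\end{proof}

\begin{result}\label{res:uniform}
If $L\ge N^4$, the number of phases of a uniform admissible network is at most the size of any trap set. In particular it is at most $(\kappa+o(1))\log N$.
\end{result}
\begin{proof}
Fix $j$ and take $D=D_j$ above. Let $\bar u=\max_Iu_L\ge3/4$ and $f=\bar u-u_L$, so that $0\le f\le1$. By Result~\ref{res:aperiodic}, $|Pf-f|\le\eta$ with $\eta=o(N^{-3/2})$.

Start the chain at a zero of $f$, and stop it at the time in Result~\ref{res:hitting}. The expected final value of $f$ is at most $C\eta N^{3/2}=o(1)$. Since $f=\bar u$ outside $I$, some $x\in S$ has $f(x)=o(1)$. Let $y\in\mathcal Z$ be within $K\delta$ of $x$. By Result~\ref{res:layer}(iv),
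\[
f(y)\le\eta+Pf(y)\le\eta+C\sqrt{Pf(x)}\le\eta+C\sqrt{f(x)+\eta}=o(1).
\]
Thus $u_L(y)>1/2$. The sets $D_j$ are disjoint, so different $j$ give different points $y\in\mathcal Z$. Result~\ref{res:traps} gives the last claim.
\end{proof}

\begin{corollary}
For an admissible $\psi$ that does not depend on $N$, the uniform network has a bounded number of phases at depths $L\ge N^4$.
\end{corollary}
\begin{proof}
If $h\equiv0$ then $\{q_-,q_+\}$ is a trap set. Otherwise we add to it the finitely many zeros of $h$ in $I$.
\end{proof}

\subsection{Theoretical Results on Modulated Networks}\label{app:modulated}

Again we give the construction first.

\begin{result}\label{res:conveyor}
Fix $0<\varepsilon<1/3$. There are two odd, increasing, real-analytic activations $\phi_\pm$ with admissible squares that have the following property. For large $N$, a periodic sequence of them, with $\sigma_w=1$ and $\sigma_b=0$, has at least $N^{1/3-\varepsilon}$ phases at every depth $L\le\exp(N^{\varepsilon/8})$.
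\end{result}
\begin{proof}
Put $R=N^{1/3-\varepsilon/2}$ and $\gamma=\varepsilon/4$. Fix an integer $p\ge2$ so large that $\beta=p/(p-1)$ satisfies $R^{1+2\beta}\le N^{1-4\gamma}$.

\emph{The activations.} For a small fixed $v_0>0$ let
\[
v(x)=v_0(1-e^{-x})(e^{-q_-}-e^{-x})^p(e^{-x}-e^{-q_+})^p .
\]
The functions $\pm v+vv'$ are polynomials in $e^{-x}$ that vanish at $x=0$. Write them as $\sum_{k\ge1}a_k^\pm(e^{-kx}-1)$, where $a_k^\pm=O(v_0)$, and put
\[
\psi_\pm(z)=z^2+\sum_ka_k^\pm\left(\cos(\sqrt{2k}\,z)-1\right).
\]
Since $\E\cos(\sqrt{2kx}\,g)=e^{-kx}$, the variance maps are exactly those of eq.~\eqref{eq:conveyor}. For small $v_0$ we have $|\psi_\pm'(z)-2z|\le|z|$. So $\psi_\pm$ is admissible, and $\phi_\pm(z)=z\sqrt{\psi_\pm(z)/z^2}$ is odd, increasing and real-analytic.

\emph{A change of variable.} Let $\theta(x)=\int_{x_0}^xdy/v(y)$, where $x_0$ is the midpoint of $I$. This maps the interior of $I$ onto $\R$. Let $d$ be the distance from $x$ to the endpoints of $I$. Then $|v'|\le Cv/d$, $|v''|\le Cv/d^2$ and $v/d\le Cv_0$, with $C$ independent of $v_0$. For small $v_0$ it follows that $|F_\pm(x)-x|\le d/2$, and Taylor's formula gives
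\[
\theta(F_\pm(x))=\theta(x)\pm1+e_\pm(\theta(x)),\qquad e_\pm(\theta(x))=\tfrac12v'(x)+O(v^2/d^2).
\]
As $x$ approaches either endpoint, $|\theta|\sim d/((p-1)v)$ and $\theta v'\to-\beta<-1$. After fixing $v_0$ small, we therefore have, for some $t_0\ge1$,
\begin{equation}\label{eq:errors}
|e_\pm(t)|\le\min\left\{\frac14,\frac C{1+|t|}\right\},\qquad t\,e_\pm(t)\le-\frac12\quad\text{for }|t|\ge t_0 .
\end{equation}

\emph{The noise.} Write $\theta_l=\theta(q^l)$ and $\theta_{l+1}=\theta_l\pm1+e_\pm(\theta_l)+\xi_{l+1}$. We stop the chain once $|\theta_l|>R$. On $\{|\theta|\le R+3\}$ we have $v\ge cR^{-\beta}$. Each step has $|\zeta|\le N^{\gamma-1/2}$, except with probability $2e^{-cN^{2\gamma}}$. In that case
\[
\xi_{l+1}=\frac{\zeta}{v(F_\pm(q^l))}+O(R^{2\beta}N^{2\gamma-1}).
\]
Over at most $R$ consecutive layers the remainders add up to $O(N^{-2\gamma})$. By Result~\ref{res:layer}(iii), the sum $X$ of the leading terms satisfies $\E\exp(\pm N^{2\gamma}X)\le C$. A union bound now shows that, except with probability $CLR\exp(-N^\gamma/2)=o(1)$, every sum of at most $R$ consecutive $\xi$'s up to time $L+1$ is at most $N^{-\gamma}$ in absolute value. We work on this event.

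\emph{The schedule.} Let $\Lambda=\lceil\log^3N\rceil$ and $m=\lfloor R/(6\Lambda)\rfloor\ge N^{1/3-\varepsilon}$. A \emph{hold} is a block of $\Lambda$ pairs of layers with signs $(+,-)$. A \emph{move} is a block of $\Lambda$ layers of equal sign. We alternate holds and moves, beginning with a hold. The first $m-1$ moves have sign $+$, the next $m-1$ have sign $-$, and the pattern repeats. Its period is at most $R$.

Phase $j\in\{0,\dots,m-1\}$ starts at $\theta_0=-j\Lambda$. Its nominal position $n_l$ is $-j\Lambda$ plus the sum of the first $l$ signs, so $|n_l|\le R/6$. Call a hold a \emph{refresh} if it begins with $n_l=0$. Every period contains one. We claim that the error $\theta_l-n_l$ stays $O(\log N)$. It suffices to prove this up to the first time at which its absolute value exceeds $\Lambda/4$.

Consider a stretch from time $0$, or from the end of a refresh, to the start of the next refresh. For each $k\ge1$ it contains boundedly many blocks on which $\min|n_l|$ is within $1$ of $k\Lambda$. On these blocks $|\theta_l|\ge k\Lambda/2$, so by eq.~\eqref{eq:errors} they contribute at most $C/k$ to $\sum|e_\pm(\theta_l)|$. The remaining blocks are at most two moves that begin or end at $n_l=0$. During a move $\theta_l$ changes monotonically by at least $1/2$ per layer, so these contribute at most $C\log\Lambda$. Including the noise, the error varies by at most $C_1\log N$ during the stretch.

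Now suppose that a refresh begins with $|\theta|\le t_0+3+C_1\log N$. A pair of layers changes $\theta$ by $e_+(\theta)+e_-(\theta')+O(N^{-\gamma})$, where $|\theta'-\theta|\le2$. This change is smaller than $1$ in absolute value. If $|\theta|\ge t_0+2$, both $e$-terms point towards $0$ and $|\theta|$ falls by at least $1/(3|\theta|)$. So $\theta^2$ falls by at least $1/3$. After $O(\log^2N)<\Lambda$ pairs we have $|\theta|<t_0+2$, and every later pair of the refresh ends with $|\theta|\le t_0+3$. The claim follows by induction over refreshes.

Hence $q^l$ stays in $I$. The nominal positions of different phases are $\Lambda$ apart, so $q^{L+1}$ determines $j$.
\end{proof}

For the upper bound we use only the first $T=\min\{L,\lfloor N^{1/3}\rfloor\}$ layers. We begin by replacing the network with a sequence of deterministic maps and additive Gaussian noise.

\begin{result}\label{res:reduction}
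Suppose that an admissible network has $m$ phases at depth $L$. There are numbers $\delta_1=c\delta$ and $\rho=C\delta\log N$, and Lipschitz maps $F_l,G_l:\R\to[-C,C]$ for $0\le l<T$, such that $F_l'$ is Lipschitz and
\begin{equation}\label{eq:budget}
|F_l'|\le C,\qquad|G_l'-F_l'|\le\rho\ \text{ a.e.},\qquad\int_\R\frac{|F_l''|}{|F_l'|+\rho}\le C\log^2N .
\end{equation}
There are also functions $f_j\ge0$ with $\sum_jf_j\le1$ such that, for at least $2m/5$ values of $j$, the chain
\begin{equation}\label{eq:model}
Y_0=x_j+\delta_1\eta_0,\qquad Y_{l+1}=G_l(Y_l)+\delta_1\eta_{l+1}
\end{equation}
satisfies $\E f_j(Y_{T-1})\ge1/2$. Here the $\eta_l$ are independent standard Gaussians.
\end{result}
\begin{proof}
Fix compact intervals $I\subset I'\subset I''\subset(0,\infty)$, each in the interior of the next. Fix a smooth $\chi$ with $\ind_I\le\chi\le\ind_{I'}$. Define
\[
u^j_L(x)=\chi(x)\langle\ind_{D_j}\rangle_x,\qquad u^j_l(x)=\chi(x)\,\E[u^j_{l+1}(q^{l+1})\mid q^l=x].
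\]
Then $\sum_ju_l^j\le1$ and $u_0^j(x_j)\ge3/4$. By Result~\ref{res:layer}(iv), the $k$th derivative of $u^j_l$ is $O(\delta^{-k})$ on $\R$ for $k\le3$.

Let $F_l$ and $\tau_l$ belong to $\psi_l$, and let $x\in I'$. Following Lindeberg, replace the $N$ summands of $q^{l+1}$ one at a time by Gaussians with the same mean and variance. This replaces $q^{l+1}$ by an $\mathcal N(F_l(x),\tau_l^2(x)\delta^2)$ variable. It changes $\E u^j_{l+1}(q^{l+1})$ by at most $CN\cdot N^{-3}\delta^{-3}=C\delta$.

Put $c_1=\min I''$ and $\delta_1=c_1\delta$. The function $\tau_l^2-c_1^2F_l'^2$ is nonnegative on $I''$ by Result~\ref{res:layer}(ii), and it is bounded together with its first two derivatives. Its square root $\tilde\tau_l$ is therefore $C$-Lipschitz on $I'$. Extend $\tilde\tau_l$ from $I'$ by constants. Extend $F_l$ from $I'$ by letting $F_l'$ go linearly to zero over a unit distance at each end and then stay zero. With further independent standard Gaussians $g_l$, put
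\[
G_l(y)=F_l(y)+\delta\,\tilde\tau_l(y)\,g_l .
\]
Up to $O(\delta^2)$ in $L^1$, the variable $G_l(x+\delta_1\eta_l)$ equals $F_l(x)+\delta_1F_l'(x)\eta_l+\delta\tilde\tau_l(x)g_l$, which has the Gaussian law above. Hence
\[
u^j_l(x)\le\E\,u^j_{l+1}(G_l(x+\delta_1\eta_l))+C\delta .
\]
This also holds for $x\notin I'$, where the left side vanishes. Put $f_j=u^j_T\circ G_{T-1}$. Iterating gives $\E f_j(Y_{T-1})\ge3/4-CT\delta=3/4-o(1)$. So we can freeze the $g_l$ at values with $|g_l|\le\log N$ for which the average of $\E f_j(Y_{T-1})$ over $j$ is at least $0.7$. At least $2m/5$ of these expectations are then at least $1/2$.

Only the integral in eq.~\eqref{eq:budget} remains. By Result~\ref{res:layer}(i) and Bernstein's theorem on the approximation of analytic functions, there is a real polynomial $Q$ of degree $O(\log N)$ with $|F_l'-Q|\le\rho/2$ and $|F_l''-Q'|\le\rho/2$ on $I'$. There the integrand is at most $1+|Q'|/(|Q|+\rho/2)$. The function $|Q|$ has $O(\log N)$ monotone pieces, and each contributes $O(\log N)$. The two added unit intervals also contribute $O(\log N)$.
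\end{proof}

We now measure space and nonlinearity together. Let $\Gamma=C_0\sqrt N\,T^{-3/2}\log N$. Since $T^3\le N$, we can fix $C_0$ so that $\Gamma\ge\max\{1,\rho/\delta_1,\delta_1^{-1}T^{-3/2}\}$. Define
\[
\mu_l(dy)=\left(\Gamma+\frac{|F_l''(y)|}{|F_l'(y)|+\rho}\right)dy,\qquad
\mathcal M_l(y)=\sup\frac{\mu_l(U)}{|U|},
\]
where the supremum is over intervals $U\ni y$ of length at least $\delta_1$. The next result says that each surviving phase uses a fixed amount of this resource.

\begin{result}\label{res:tube}
There are a fixed bounded interval $J$ and a constant $c>0$ with the following property. Suppose that $0\le f\le1$ and that the chain in eq.~\eqref{eq:model} satisfies $\E f(Y_{T-1})\ge1/2$. Then the functions $w_l(y)=\E[f(Y_{T-1})\mid Y_l=y]$ satisfy
\[
\sum_{l<T}\int_Jw_l(y)\,\mathcal M_l(y)\,dy\ge c .
\]
\end{result}
\begin{proof}
\emph{The tube.} Let $y_0=x_j$ and $y_{l+1}=G_l(y_l)$. Put
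\[
\lambda_l=|F_l'(y_l)|+\rho,\qquad\Pi_l=\prod_{i<l}\lambda_i,\qquad s_l=\frac{\delta_1}{\Pi_l},\qquad r_l^2=\sum_{i\le l}s_i^2 .
\]
For $r>0$ let $U_l(r)=[y_l-6r\Pi_l,\,y_l+6r\Pi_l]$, and let
\[
\mathcal C(r)=\sum_{l<T:\ r_l\le r}\mu_l(U_l(r)).
\]
This function is nondecreasing and right-continuous, and it vanishes for $r<r_0$. H\"older's inequality gives $r_{T-1}\sum_{l<T}\Pi_l\ge\delta_1T^{3/2}$, so $\mathcal C(r_{T-1})\ge12\Gamma\delta_1T^{3/2}\ge1$.

Fix the least $r$ with $\mathcal C(r)\ge1/10$, and write $U_l=U_l(r)$ and $\omega_l=\mu_l(U_l)$. Let $t\le T-1$ be the first index with $r_t\ge r$. Call $l$ \emph{active} if $r_l\le r$. The active indices are $0,\dots,t^*$, where $t^*$ is $t-1$ or $t$. By the choice of $r$,
\begin{equation}\label{eq:tube}
\sum_{l<t}\omega_l\le\frac1{10}\le\sum_{l\le t^*}\omega_l .
\end{equation}
For active $l$ we have $|U_l|\ge12\delta_1$. For $l<t$ we have $|U_l|\le\omega_l/\Gamma\le1$. If $t\ge1$ then $|U_t|=\lambda_{t-1}|U_{t-1}|\le C$, and if $t=0$ then $|U_0|=12\delta_1$. The $y_l$ are bounded, so all active $U_l$ lie in a fixed interval $J$.

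On an active $U_l$ we have $\mathcal M_l\ge\omega_l/|U_l|$. By eq.~\eqref{eq:tube} it therefore suffices to prove
\begin{equation}\label{eq:goal}
\int_{U_l}w_l\ge c\,|U_l|\qquad\text{for every active }l .
\end{equation}

\emph{Distortion.} Let $l<t$. The variation of $\log(|F_l'|+\rho)$ on $U_l$ is at most $\omega_l$, so $|G_l'|\le e^{\omega_l}\lambda_l$ there. Suppose also that $l<t^*$. Then $\delta_1\le r\Pi_{l+1}=\lambda_l|U_l|/12$, which gives $\rho/\lambda_l\le\Gamma|U_l|/12\le\omega_l/12$. Hence $|F_l'|-\rho\ge(1-2\omega_l)\lambda_l$ on $U_l$. So $G_l'$ has constant sign there and $|G_l'|\ge(1-2\omega_l)\lambda_l$.

Pass to the coordinates $\xi_l=\pm(Y_l-y_l)/\Pi_l$. Choose the signs so that these monotone maps become increasing, and absorb the signs into the $\eta_l$. Then
\[
\xi_0=s_0\eta_0,\qquad\xi_{l+1}=H_l(\xi_l)+s_{l+1}\eta_{l+1},\qquad H_l(0)=0,
\]
and almost everywhere on $[-6r,6r]$,
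\begin{equation}\label{eq:affine}
|H_l'|\le1+2\omega_l\quad(l<t),\qquad H_l'\ge1-2\omega_l\quad(l<t^*).
\end{equation}
We regard $w_l$ as a function of $\xi_l$. Define a \emph{modified} chain by continuing each $H_l$ outside $[-6r,6r]$ with slope $1$. For it, eq.~\eqref{eq:affine} holds on all of $\R$. The two chains agree up to and including their first exit from $[-6r,6r]$.

For the modified chain, eqs.~\eqref{eq:tube} and~\eqref{eq:affine} give
\[
\max_{l\le t^*}|\xi_l|\le2\max_{l\le t^*}\Big|\sum_{i\le l}s_i\eta_i\Big| .
\]
By Kolmogorov's inequality, the event $\mathcal E=\{\max_{l\le t^*}|\xi_l|\le4r\}$ has probability at least $3/4$. It is the same event for both chains. Consequently
\begin{equation}\label{eq:quarter}
\E[w_l(\xi_l);\mathcal E]\ge\frac14\qquad\text{for all }l\le t .
\end{equation}

\emph{Late layers.} Let $l$ be active with $r_l^2\ge r^2/2$. View the modified $\xi_l$ as a function of $(\eta_0,\dots,\eta_l)$. Along the unit vector $(s_0,\dots,s_l)/r_l$ it increases at rate at least $r_l\prod_{i<l}(1-2\omega_i)\ge r_l/2$. Conditioning on the orthogonal components of the noise shows that $\xi_l$ has density at most $C/r$. Eq.~\eqref{eq:quarter} then gives $\int_{-4r}^{4r}w_l\,d\xi\ge cr$, which implies eq.~\eqref{eq:goal}.

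\emph{Early layers.} Let $r_l^2<r^2/2$, so that $l<t$. By eq.~\eqref{eq:quarter} and the Markov property, there is a point $\xi^*\in[-4r,4r]$ such that the chain started from $\xi_l=\xi^*$ satisfies
\[
\E\left[w_t(\xi_t);\ |\xi_i|\le4r\text{ for }l\le i<t\right]\ge\frac14 .
\]
We transfer this bound to any $\xi_l'$ with $|\xi'_l-\xi^*|\le r$, using a coupling by change of measure as in \citet{arnaudon2006}. Put $R_i=r_t^2-r_i^2$, so that $R_l\ge r^2/2$ and $R_t=0$. With the modified maps, define for $l\le i<t$
\[
a_{i+1}=\frac{s_{i+1}}{R_i}\left(H_i(\xi_i')-H_i(\xi_i)\right),\qquad
\xi'_{i+1}=H_i(\xi_i')+s_{i+1}(\eta_{i+1}-a_{i+1}).
\]
Then $\xi'_{i+1}-\xi_{i+1}=(H_i(\xi_i')-H_i(\xi_i))R_{i+1}/R_i$. Since $\prod_{i<t}(1+2\omega_i)\le2$, both $|\xi_i'-\xi_i|$ and $|H_i(\xi_i')-H_i(\xi_i)|$ are at most $2rR_i/R_l$. It follows that $\xi_t'=\xi_t$ and $\sum a_i^2\le4r^2/R_l\le8$. In particular
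\[
\Phi=w_t(\xi_t')\,\ind\{|\xi_i'|\le6r\text{ for }l\le i<t\}
\]
has expectation at least $1/4$.

The $a_i$ are predictable. Under the density $Z=\exp(\sum a_i\eta_i-\frac12\sum a_i^2)$, the variables $\eta_i-a_i$ are independent standard Gaussians, and so $\xi'$ is a copy of the modified chain. Therefore $\E[\Phi Z]\le w_l(\xi_l')$. Also $\E Z^{-1}\le e^8$. By Cauchy--Schwarz,
\[
\frac1{16}\le(\E\Phi)^2\le\E[\Phi Z]\,\E Z^{-1}\le e^8\,w_l(\xi_l').
\]
This holds on an interval of length $2r$ inside $[-6r,6r]$, which proves eq.~\eqref{eq:goal}.
\end{proof}

It remains to add up the resource over all phases.

\begin{result}\label{res:modulated}
For every $L\ge1$, an admissible network has at most $C\log^3N\cdot\max\{\sqrt{N/L},N^{1/3}\}$ phases at depth $L$.
\end{result}
\begin{proof}
Apply Result~\ref{res:tube} to each of the at least $2m/5$ functions $f_j$ provided by Result~\ref{res:reduction}. The corresponding functions $w_l^j$ satisfy $\sum_jw_l^j\le1$. Hence
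\[
c\,m\le\sum_{l<T}\int_J\mathcal M_l .
\]
By eq.~\eqref{eq:budget}, $\mathcal M_l-\Gamma$ is bounded by the Hardy--Littlewood maximal function of a measure of mass at most $C\log^2N$. It is also bounded by $C\delta_1^{-1}\log^2N$. The weak-type inequality gives $|\{\mathcal M_l-\Gamma>s\}|\le Cs^{-1}\log^2N$. Integrating over $s$, we get $\int_J\mathcal M_l\le C(\Gamma+\log^3N)$. Since $T\le\sqrt{N/T}$,
\[
m\le CT(\Gamma+\log^3N)\le C\sqrt{N/T}\,\log^3N .
\]
The definition of $T$ completes the proof.
\end{proof}

\end{document}
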